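# The prize collecting traveling salesman problem with a reward constraint and any number of salesmen

Claude

*Autonomous unpublished manuscript*

Several salesmen, each with a prescribed origin and destination, must together collect a given reward, and a penalty is paid for every vertex that none of them visits. For symmetric edge costs satisfying the triangle inequality and every fixed $\varepsilon>0$, we give a randomized algorithm that runs in expected polynomial time. Its solution always meets the reward constraint and costs at most $1+2/\mathrm e+\varepsilon$ times the optimum, where $1+2/\mathrm e<1.736$. The number of salesmen is part of the input. The algorithm samples walks from a linear program and uses them to subsidize a primal-dual method.

*Key words:* Prize collecting, reward constraint, multi-path and ordered traveling salesman problems, linear programming, worst-case analysis.

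## 1. Introduction

Let $G=(V,E)$ be a complete undirected graph whose edge costs $c$ satisfy the triangle inequality. Each vertex $v$ has a penalty $\pi_v$ and a reward $w_v$. We are also given a quota $W_0\le w(V)$ and pairs of vertices $(s_1,t_1),\dots,(s_q,t_q)$, where $q\ge1$ and vertices may repeat. All numbers are nonnegative integers. A solution consists of a walk from $s_j$ to $t_j$ for each $j$, such that the set $U$ of visited vertices has $w(U)\ge W_0$. Its cost is the total length of the walks plus $\pi(V\setminus U)$.

The case $q=1$, $s_1=t_1$ is the metric form of the problem of Balas (1989). Bienstock, Goemans, Simchi-Levi and Williamson (1993) dropped the reward constraint, obtained the bound $2.5$, and asked about the problem with the constraint restored. Their version has since been approximated within $2$ (Goemans and Williamson, 1995), within $1.599$ (Blauth, Klein and Nägele, 2024), and within slightly less than $3/2$ [19].

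With the reward constraint we know of no published bound below $2$, even for one salesman, unit rewards and no penalties. In that case Garg (2005) obtained $2$ for a closed tour, and Chaudhuri, Godfrey, Rao and Talwar (2003) obtained $2+\varepsilon$ for a path.

An unbounded number of pairs is a second source of difficulty. For the problem without the reward constraint, Alimi, Mömke and Ruderer (2025) gave the bound $2.41$. They gave $2.097$ for the *ordered* case, in which the pairs are consecutive stops of one tour. When every vertex must be visited, Böhm, Friggstad, Mömke and Spoerhase (2025) gave $2.214$ and $3/2+1/\mathrm e$, respectively. Alimi and Ruderer (2026) have recently improved on that work; we do not compare our constant with theirs.

We treat both difficulties at once. Write $Z^*$ for the optimal cost and $Z^{\mathrm{LS}}$ for the cost of the solution found by our algorithm, the Loop Sampling (LS) heuristic. We prove that for every fixed $\varepsilon>0$,
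$$Z^{\mathrm{LS}}\le(1+2/\mathrm e+\varepsilon)\,Z^*.$$

The heuristic has three steps. First, it solves a linear program whose columns are origin–destination walks and closed walks of small diameter, called loops. Second, it samples columns one distance scale at a time, and passes the savings that they produce to the primal-dual method of Goemans and Williamson. This gives the bound with a Lagrange multiplier in place of the reward constraint. Third, it searches between a solution with too little reward and one with enough. The error at each scale is controlled by that scale, so the quota is met at almost no loss.

Several ingredients have precedents.

- Guessing a few vertices of the optimum is due to Arora and Karakostas (2006), and the passage through ties in the primal-dual method follows Garg (2005).
- Our dynamic program builds on those of Blum et al. (2007) and Traub, Vygen and Zenklusen (2020).
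- Böhm et al. (2025) also sample one object per pair and then connect the missed vertices.
- Gholami et al. (2026) broke the bound $2$ for the $k$-vertex tree problem by buying components and reinvesting the savings in the primal-dual method. Their work is the closest to ours in technique. It loses part of the gain when the quota is enforced.
- Walking between solutions to avoid such a loss was used for clustering by Ahmadian, Norouzi-Fard, Svensson and Ward (2017).

## 2. Preliminaries

Let $1/\varepsilon\ge8$ be a power of two. The notation $O(\cdot)$ hides absolute constants. Identify vertices at distance zero, and scale $c$ and $\pi$ so that all other distances are at least $2\varepsilon^{-4}$.

Fix an optimal solution, of length $L^*$ and penalty $\Pi^*$. We assume $L^*>0$, since otherwise no salesman moves. After shortcutting, the inner vertices of its walks are distinct, and none is an origin or a destination. Guess $L\in[L^*,(1+\varepsilon)L^*]$ and $\Pi\in[\Pi^*,(1+\varepsilon)\Pi^*]$, and choose $D=2^m$ with $\varepsilon^4L/2<D\le\varepsilon^4L$.

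With $O(L/D)$ cuts, the optimal walks split into sections that have length at most $D$ or are single edges. Guess the cuts and treat each section as a separate pair. Let $R$ be the set of all origins and destinations. Delete the vertices at distance more than $D$ from $R$, and subtract their penalties from $\Pi$. There are polynomially many guesses, and we return the best solution found.

For the correct guess, the optimum gives an integral solution $(x^*,y^*)$ of the following system. It adapts the relaxation of Bienstock et al. Here $\delta(S)$ is the set of edges leaving $S$.

**Problem $P_1$:**
$$\sum_{e}c_ex_e\le L,\qquad \sum_v\pi_v(1-y_v)\le\Pi,\qquad \sum_vw_vy_v\ge W_0,$$
$$x(\delta(S))\ge2y_v\quad\forall v\in S\subseteq V\setminus R,\tag{2.1}$$
$$x\ge0,\qquad 0\le y\le1,\qquad y_v=1\quad\forall v\in R.$$

Given $y$, order $V$ by nonincreasing $y_v$. Let $N_0=V$. For $1\le i\le m$, obtain $N_i$ by scanning $N_{i-1}$ in this order and keeping each vertex that is at distance more than $2^i$ from those already kept. Put $N_{m+1}=N_{m+2}=\emptyset$. Let $\ell(u)$ be the largest $i$ with $u\in N_i$, and let $h_u=2^{\ell(u)+3}$. Then
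$$\forall v\in V,\ 0<t\le D:\quad\exists u\ \text{ with }\ y_u\ge y_v,\ \ c_{uv}<t/2,\ \ h_u>t.\tag{2.2}$$
For $t<8$ take $u=v$. If $2^{i+2}\le t<2^{i+3}$, the scans lead from $v$ to a vertex of $N_i$ that is no later in the order and lies within distance $2+4+\dots+2^i<t/2$.

We use two kinds of *columns*.

- A *loop* of level $i\in\{1,\dots,m+1\}$ is a closed walk $C$ inside a ball of radius $2^i$. It *serves* its vertices outside $R\cup N_i$. Its *price* is $\hat c(C)=c(C)+2^{i+8}$.
- A *route* for pair $j$ is an $s_j$–$t_j$ walk inside the ball of radius $D$ about $s_j$. If $c_{s_jt_j}>D$, the only route is instead the edge $s_jt_j$, which we call *forced*. A route has level $m+2$ and serves its vertices outside $R$. Its price is its length.

**Problem $P_2(y)$:**
$$\text{minimize}\quad\sum_C\hat c(C)\lambda_C$$
$$\text{subject to}\quad\sum_{C\text{ serves }v}\lambda_C\ge y_v\quad\forall v\notin R,\qquad\sum_{C\text{ route for }j}\lambda_C=1\quad\forall j,\qquad\lambda\ge0.$$

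Call a walk *$K$-taut* if each of its subwalks $Q$ has $c(Q)\le K\operatorname{diam}(Q)$. The next lemma is proved in the Appendix.

**Lemma 2.1.** *Fix $K$ and $\varepsilon$. Given a metric on a set $U$, weights $p\ge0$ and $s,t\in U$, one can find in polynomial time an $s$–$t$ walk $P$ such that*
$$c(P)-p(V(P))\le(1+\varepsilon)c(Q)-p(V(Q))$$
*for every $K$-taut $s$–$t$ walk $Q$ with at most $|U|$ edges.*

Put $M_i=2^{i+10}/\varepsilon$ and $M=M_{m+2}=O(\varepsilon^3L)$.

**Lemma 2.2.** *For the correct guess, one can find in polynomial time a solution $(x,y)$ of Problem $P_1$ and a solution $\lambda$ of Problem $P_2(y)$ of value at most $(1+O(\varepsilon))L$. Each column of level $i$ in the support of $\lambda$ is forced or has price at most $M_i$.*

**Proof.** Fix $y$. We first decompose the unforced optimal walks. While one of them has a subwalk $Q$ with $c(Q)>\operatorname{diam}(Q)/\varepsilon$, take a minimal such $Q$ and call it a *piece*. By minimality it is $(1+1/\varepsilon)$-taut.

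Choose $i\le m$ with $2^{i-1}<\operatorname{diam}(Q)\le2^i$. Then $2^i<2\varepsilon c(Q)$, and $Q$ has at most one vertex in $N_i$. Shortcut all the other inner vertices of $Q$. They are served by the level $i$ loop obtained by closing $Q$, and the walk shortens by at least $(1-2\varepsilon)c(Q)$. We end with taut walks $Q_j$, one per pair, and
$$(1-2\varepsilon)\sum_{\text{pieces }Q}c(Q)+\sum_jc(Q_j)\le L.\tag{2.3}$$

The dual of $P_2(y)$ has variables $p_v\ge0$ and $\alpha_j$. Write $p(C)$ for the weight of the vertices served by $C$. The dual constraints are $p(C)\le\hat c(C)$ for loops and $\alpha_j+p(C)\le c(C)$ for routes. Put $L'=(1+700\varepsilon)L$, and use the ellipsoid method (Grötschel, Lovász and Schrijver, 1988) to seek a dual solution with $p\cdot y+\sum_j\alpha_j\ge L'$. To look for a violated constraint, check the forced routes, and apply Lemma 2.1 to every level, ball and pair of end vertices.

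If the method reports infeasibility, the polynomially many columns generated give a solution of $P_2(y)$ of value less than $L'$. Otherwise it reaches a point at which no violation is found. By Lemma 2.1, at this point every piece satisfies
$$p(Q)\le(1+\varepsilon)c(Q)+2^{i+1}+2^{i+8}\le(1+517\varepsilon)c(Q),$$
and $\alpha_j+p(Q_j)\le(1+\varepsilon)c(Q_j)$ for every $j$. With (2.3) this gives $p\cdot y^*+\sum_j\alpha_j<L'$, so we have separated $y$ from $y^*$.

Thus, for any query $(x,y)$, we either solve both problems or separate the query from $(x^*,y^*)$. Constraints (2.1) are separated by minimum cuts. An outer ellipsoid method must therefore reach the first outcome in polynomial time.

Finally, cut each level $i$ loop longer than $2^i/\varepsilon$ into at most $1+\varepsilon c(C)/2^i$ walks of length at most $2^i/\varepsilon$, and close each of them. Replace an unforced route longer than $D/\varepsilon$ by the direct edge, and cut the route into loops of level $m+1$ in the same way. Feasibility is kept, and the value grows by a factor $1+O(\varepsilon)$. □

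A guess for which this procedure fails is discarded. From now on $(x,y)$ and $\lambda$ are fixed, and "column" means a column in the support of $\lambda$. Let
$$L_i=\sum_{C\text{ of level }i}\hat c(C)\lambda_C,\qquad y_C=\max_{v\in V(C)}y_v.$$
A vertex attaining this maximum is the *anchor* of $C$. Routes have $y_C=1$, and loops with $y_C=0$ are dropped.

## 3. Analysis of the LS heuristic for a fixed multiplier

### The growth process

Add to $G$ a node for each loop $C$ of level $i$, joined to its anchor by an edge of length $2^{i+4}$. Give this node a budget $b_C\ge0$, to be chosen below. For a multiplier $\mu\ge0$, give vertex $v$ the budget $b_v=\pi_v+\mu w_v$.

We run the following form of the Goemans–Williamson process. Initially the clusters are $R$ and the remaining single nodes, and all are active.

- An active cluster loads each edge leaving it at rate $1$.
- The *root cluster*, which contains $R$, is always active and pays nothing.
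- Any other active cluster pays at rate $4$ out of its members' budgets. It becomes inactive when they are exhausted.
- When an edge leaving an active cluster has load equal to its length, the clusters at its ends merge into an active cluster.

A *run* is the sequence of these events, with simultaneous events taken in any order. It ends when one cluster remains. All of $V$ is in the root cluster by time $D$.

Except at finitely many times, the active clusters are those components of the graph of fully loaded edges, with $R$ identified, that contain $R$ or have money left. They therefore do not depend on the order of simultaneous events.

An active nonroot cluster at time $t$ is *represented* by its first vertex $u$ with $h_u>t$, if it has one. Let $\rho_u$ be the amount paid by clusters while $u$ represents them, and let $\Phi$ be the total amount paid. We need four facts.

**(a)** $\sum_u\rho_uy_u\le2L$. By (2.1), a cluster $S$ represented by $u$ has $4y_u\le2x(\delta(S\cap V))$. Integrate over time and use that loads do not exceed lengths.

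**(b)** $\rho_u\le4h_u$, and the vertices served by a column $C$ have total $\rho$ at most $2\hat c(C)$. A route crosses every nonroot cluster that it meets at least twice. The same holds for a loop unless it lies inside one cluster. The vertices served at level $i$ have $h_u\le2^{i+2}$, so this exception contributes at most $2^{i+4}$.

**(c)** If $u\notin N_i$, then $\rho_u$ does not depend on the budgets of loops of level $i$ or higher. The edges of those loops cannot be fully loaded before time $2^{i+3}>h_u$.

**(d)** $\Phi$ and $\rho$ are Lipschitz functions of the budgets, with a constant of polynomial bit length. Along a fixed run, each event time is found from the earlier ones by a linear equation with leading coefficient $1$, $2$ or $4$. The times are thus affine in the budgets, with coefficients of polynomial bit length, and the run is possible on a closed polyhedron. Finitely many such polyhedra cover all budget vectors.

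**Lemma 3.1.** *With $i(C)$ denoting the level of $C$, and with sums over loops,*
$$\Phi-\sum_Cb_C\le\sum_vb_v(1-y_v)+\sum_u\rho_uy_u-\sum_Cy_C\,(b_C-2^{i(C)+7})^+.$$

**Proof.** A node that pays at time $t$ has been in active clusters throughout $[0,t]$. If it is a vertex $v$, its cluster contains every vertex at distance less than $t$ from $v$. By (2.2), the cluster has a representative $u$ with $y_u\ge y_v$.

Suppose it is a loop $C$ of level $i$ and $t\ge2^{i+5}$. Then the anchor has been in its cluster for time at least $t/2$. The same argument gives $y_u\ge y_C$. Before time $2^{i+5}$, the loop pays at most $2^{i+7}$.

Let $y'_a=0$ if $a$ is a loop with $b_a\le2^{i(a)+7}$, and $y'_a=y_a$ for every other node. If node $a$ pays $\sigma_a\le b_a$ in all, then
$$\sum_ay'_a\sigma_a\le\sum_u\rho_uy_u+\sum_Cy'_C2^{i(C)+7},\qquad\sum_a(1-y'_a)\sigma_a\le\sum_a(1-y'_a)b_a.$$
Add the two inequalities. □

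### Building a solution

Let $\mathcal P$ consist of one route per pair. Let $Y_0$ be a set of vertices served by $\mathcal P$, and for each loop $C$ let $Y_C$ be a set of vertices served by $C$. These sets, called *claims*, are required to be disjoint. Introduce a node $o$. *Link* $o$ to each vertex of $R\cup Y_0$, and link each loop $C$ to its anchor and to $Y_C$.

A *timing* assigns to each edge a value $\theta_e\in[0,\infty]$, finite only if $e$ becomes fully loaded. We require that, for all but finitely many $t$, each cluster active at time $t$ is a component of $\{e:\theta_e\le t\}$, with $R$ identified. The merging times of a run form a timing.

A *frame* is a spanning tree on $o$, the loops and $V$, found by Kruskal's algorithm from the following list: first the links, then the edges of $G$ with finite $\theta_e$ in nondecreasing order.

For a subtree $T$ of a frame, let $\operatorname{len}(T)$ be twice the cost of its edges from $G$ plus the lengths of its loops. Suppose $o\in T$. Then the doubled edges and the loops form closed walks attached to $\mathcal P$. Splicing them in gives walks for all pairs, of total length $c(\mathcal P)+\operatorname{len}(T)$, that visit $V\cap T$.

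Define the *deficit* of a loop as $d_C=0$ if $b_C=0$ and $Y_C=\emptyset$, and otherwise
$$d_C=\big(b_C+c(C)+2^{i(C)+7}-\rho(Y_C)\big)^+.$$

**Lemma 3.2.** *Every frame has a subtree $T\ni o$ with*
$$\operatorname{len}(T)+b(V\setminus T)\le\Phi-\sum_Cb_C-\rho(Y_0)+\sum_Cd_C.$$

**Proof.** Call a set $X$ of nodes *paid* if each of its members spends its whole budget on clusters contained in $X$. Take a maximal paid set $X$ whose removal from the frame leaves a tree $T\ni o$ that contains every vertex linked to $o$ or to a loop of $T$. The empty set qualifies. By maximality, $T$ has no loop with $b_C=0$ and $Y_C=\emptyset$. If $\Phi_T$ is the amount paid by clusters meeting $T$, then
$$b(X)\le\Phi-\Phi_T.\tag{3.1}$$

Fix a nonexceptional time $t$. A *group* is a component of the graph formed by the links and the edges with $\theta_e\le t$. Each active cluster lies in a group, and each group induces a subtree of the frame. Contracting the groups therefore turns $T$ into a tree, whose edges are those of $T$ with $\theta_e>t$.

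Call a group *live* if it contains $o$ or an active cluster meeting $T$. A group that is not live cannot be a leaf of the contracted tree. Indeed, its nodes in $T$ have spent their budgets on clusters inside the group, and no link leaves it, so it could be added to $X$.

Let $n(t)$ count the live groups other than that of $o$. The degrees of the live groups sum to at most $2n(t)$, and this bounds the rate at which the edges of $T$ from $G$ are loaded. Twice the cost of those edges is thus at most $4\int n(t)\,dt$.

To bound $n(t)$, count the active nonroot clusters meeting $T$, but omit those represented in $Y_0$ or in some $Y_C$ with $C\in T$. Add one for each loop $C\in T$ with $t<2^{i(C)+2}$. Every live group without $o$ is counted. Such a group contains no vertex of $Y_0$, and if one of its clusters is omitted because of $C$, then $C$ lies in the group and is counted.

All clusters represented in the sets just named meet $T$. Integrating gives
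$$\operatorname{len}(T)\le\Phi_T-\rho(Y_0)+\sum_{C\in T}\big(c(C)+2^{i(C)+4}-\rho(Y_C)\big).$$
Add (3.1), and use $b(V\setminus T)=b(X)-\sum_{C\notin T}b_C$. □

### Choosing the budgets

Using (d), choose $\delta=2^{-\mathrm{poly}}$ so small that changing $\mu$ or one $b_C$ by $\delta$ changes $\Phi$, $\rho$ and $b$ by at most $1$ in the $\ell_1$ norm. We also take $1/\delta$ larger than the number of loops.

A *state of depth $i$* consists of a multiplier $\mu\in\delta\mathbb Z_{\ge0}$ and a *batch* for each level up to $i$. Let $F_i$ be the set of vertices outside $R\cup N_i$ that are not claimed at lower levels.

- For $i\le m+1$, a batch gives each level $i$ loop a budget in $\delta\mathbb Z\cap[0,2M_i]$ and a claim in $F_i$. Its *gain* is $g_i=\sum_Cy_C(b_C-2^{i+7})^+$.
- For $i=m+2$, a batch consists of $\mathcal P$ and $Y_0\subseteq F_i$. Its gain is $g_i=\rho(Y_0)-c(\mathcal P)$.

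A state of depth $m+2$ is *complete*. When forming its frames, we ignore the claims of loops with budget zero.

Let $\Lambda_u(i)$ be the total $\lambda$-weight of the columns of level at least $i$ that serve $u$. Put
$$\varphi_u(i)=y_u\big(1-\exp(-\Lambda_u(i)/y_u)\big),$$
with value $0$ if $y_u=0$. Polynomially many bits of these numbers suffice, and we ignore their rounding. Let $F_i'$ be the part of $F_i$ left unclaimed by the batch of level $i$. The *error* of that batch is
$$\sum_{C\text{ of level }i,\ b_C>0}d_C+\Big(\sum_{u\in F_i}\rho_u\varphi_u(i)-L_i-g_i-\sum_{u\in F_i'}\rho_u\varphi_u(i+1)\Big)^+.\tag{3.2}$$
By (c), the error does not depend on later batches. Let
$$\eta_i=\varepsilon L_i+M_i/\varepsilon^2,\qquad\text{so that}\qquad\sum_i\eta_i=O(\varepsilon L),\quad\eta_i^2\ge4M_iL_i/\varepsilon.$$
A state is *valid* if its batch at each level $i$ has error at most $\kappa\eta_i$. Here $\kappa\ge3$ is the absolute constant supplied by the proof of Lemma 4.1.

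**Lemma 3.3.** *Every frame of a valid complete state has a subtree $T\ni o$ with*
$$c(\mathcal P)+\operatorname{len}(T)+\pi(V\setminus T)+\mu\big(W_0-w(V\cap T)\big)\le\Gamma,\tag{3.3}$$
*where $\Gamma=\Pi+(1+2/\mathrm e+O(\varepsilon))L$.*

**Proof.** A vertex $u\notin R$ first belongs to $F_i$ at $i=\ell(u)+1$. There $\Lambda_u(i)\ge y_u$, so $\varphi_u(i)\ge(1-1/\mathrm e)y_u$. Summing (3.2) over the levels, the other terms in $\varphi$ cancel, and
$$\sum_ig_i-\sum_{C:\,b_C>0}d_C\ge(1-1/\mathrm e)\sum_u\rho_uy_u-\sum_iL_i-O(\varepsilon L).$$
Lemmas 3.1 and 3.2 now give
$$c(\mathcal P)+\operatorname{len}(T)+b(V\setminus T)\le\sum_vb_v(1-y_v)+\frac1{\mathrm e}\sum_u\rho_uy_u+(1+O(\varepsilon))L.$$
Apply (a) and the inequality $\sum_vb_v(1-y_v)\le\Pi+\mu(w(V)-W_0)$, which follows from Problem $P_1$. □

We obtain batches by sampling. For $i\le m+1$, put each level $i$ loop into a set $A$ with probability $\min\{1,\lambda_C/y_C\}$. For $i=m+2$, let each pair put one route into $A$ according to $\lambda$. These choices are independent, and we call them the *coordinates* of $A$.

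The batch *built from $A$* assigns each vertex of $F_i$ served by $A$ to a serving column of $A$ with largest $y_C$, breaking ties in a fixed order. A loop receives the budget $(\rho(Y_C)-c(C)-2^{i+7})^+$, rounded down to a multiple of $\delta$. At the last level, $\mathcal P=A$ and $Y_0$ is the set of assigned vertices.

Let $\xi_u(A)$ be the value $y_C$ of the column to which $u$ is assigned, or $\varphi_u(i+1)$ if there is none. Define
$$f(A)=\sum_{u\in F_i}\rho_u\xi_u(A)-\sum_{C\in A}y_C\hat c(C).$$
Let $f_\alpha(A)$ be the expected value of $f$ after each coordinate of $A$ is resampled with probability $\alpha$. Call $A$ *typical* if
$$\sum_{C\in A}y_C\hat c(C)\le4L_i\quad\text{and}\quad f_\alpha(A)\ge\mathbb Ef-2\eta_i\ \text{ for }\alpha=0,\varepsilon,2\varepsilon,\dots,1.$$
This can be tested in polynomial time, because each $\xi_u$ is a maximum of independent variables.

**Lemma 3.4.** *The batch built from any sample $A$ has error at most $(\mathbb Ef-f(A))^++1$. A random sample is typical with probability at least $1/2$.*

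**Proof.** Loops with positive budget have no deficit, and
$$g_i+\sum_{u\in F'_i}\rho_u\varphi_u(i+1)\ge f(A)-1.$$
The second sum in $f$ has expectation at most $L_i$. For the first assertion it therefore suffices to show that $\mathbb E\xi_u\ge\varphi_u(i)$.

Let $\psi(z)=y_u(1-\exp(-z/y_u))$. Start from the value $\psi(\Lambda_u(i+1))$ and reveal the coordinates in turn. Suppose the current expectation is at least $\psi(z)$, and the next coordinate serves $u$ with $\lambda$-weight $a$. If $a\ge y_C$, then $\xi_u\ge y_u$ always. Otherwise, since $y_C\ge y_u$, the new expectation is at least
$$\psi(z)+a\big(1-\psi(z)/y_C\big)\ge\psi(z)+a\psi'(z)\ge\psi(z+a).$$
This proves the first assertion.

By (b), inserting or deleting a column $C$ changes $f$ by at most $y_C\hat c(C)$. The inequality of Efron and Stein (1981) bounds the variance of a function of independent coordinates by half the sum, over the coordinates, of the mean squared change caused by resampling that coordinate. Forced routes never change, so it gives $\operatorname{Var}f\le2M_iL_i$.

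Each $f_\alpha$ has mean $\mathbb Ef$ and no larger variance. By Chebyshev's inequality, each condition on $f_\alpha$ fails with probability at most $\varepsilon/8$. By Markov's inequality, the remaining condition fails with probability at most $1/4$. □

Hence any valid state can be extended to a valid complete state, by typical samples, in expected polynomial time. We call such an extension a *completion*.

## 4. Meeting the reward constraint

For a complete state, take a run and its frame, breaking ties by fixed rules. Find the subtree $T\ni o$ that minimizes $\operatorname{len}(T)+b(V\setminus T)$, by dynamic programming on the frame. Call $T$ and the state *short* if $w(V\cap T)<W_0$, and *long* otherwise.

Two states of equal depth are *adjacent* if they are equal or differ by one of the following steps: changing $\mu$ or one budget by $\delta$, inserting or deleting one vertex of one claim, or replacing one route.

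**Lemma 4.1.** *Let $\Sigma,\Sigma'$ be adjacent valid states of depth $i-1$, extended by batches built from typical samples $A,A'$. The two extensions are joined by a sequence of valid states in which consecutive states are adjacent. In expected polynomial time one can find a description of such a sequence, of length $2^{\mathrm{poly}}$, from which any member can be computed in polynomial time.*

**Proof.** Draw a new sample $A''$. Give each coordinate a uniformly random time in $[0,1]$, at which it changes from its value in $A$ to its value in $A''$.

At time $\alpha\in\{0,\varepsilon,\dots,1\}$, the value of $f$ has mean $f_\alpha(A)$. The sum of $y_C\hat c(C)$ over the columns that enter or leave during $[\alpha,\alpha+\varepsilon]$ has mean at most $5\varepsilon L_i$. Since $A$ is typical, both quantities have variance $O(M_iL_i)$, as in Lemma 3.4. By Chebyshev's inequality, with probability at least $3/4$ every intermediate sample has $f\ge\mathbb Ef-O(\eta_i)$.

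The same holds for the passage from $A'$ to $A''$ over $\Sigma'$. Repeat the experiment until both passages succeed. We now have a chain of built batches with error $O(\eta_i)$. Consecutive ones either come from samples differing in one coordinate, or come from $A''$ over $\Sigma$ and over $\Sigma'$.

Consider two consecutive batches. By (b), the vertices whose assignment differs have total $\rho$ equal to $O(M_i)$. By this and the choice of $\delta$, the budgets differ by $O(M_i)$ in total. Pass from one batch to the other as follows:

1. Withdraw those vertices, one at a time.
2. Move each budget monotonically to its new value, or replace the route.
3. Insert the vertices into their new claims.

If the underlying states differ, work over one whose set $F_i$ contains that of the other, and change the underlying state last.

Along the way, the second term of (3.2) moves by $O(M_i)$. Each positive budget is at most its value in one of the two built batches, where it caused no deficit. The total deficit is therefore also $O(M_i)$. So all errors are $O(\eta_i)$. □

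**Lemma 4.2.** *In expected polynomial time one can find either a long subtree satisfying (3.3) with $\mu=0$, or a short subtree $T$ and a long subtree $T'$ with the following properties. They lie in frames that differ by at most one exchange of edges. They satisfy (3.3) with the same $\mathcal P$ and $\mu$, and with $\Gamma+O(M)$ in place of $\Gamma$.*

**Proof.** Complete the states $\mu=0$ and $\mu=\lceil\Gamma\rceil+1$. The second completion is long, by (3.3) and the integrality of $w$. If the first is long, we are done. Otherwise, bisection on $\mu$ gives adjacent states of depth $0$, one with a short completion and one with a long completion.

Given such a pair at depth $i-1$, apply Lemma 4.1 to the level $i$ batches of the two completions. Bisect the resulting sequence, computing and storing a completion at each midpoint. This gives such a pair at depth $i$. We end with adjacent valid complete states, one short and one long.

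Replacing a route does not affect the subtree, so the two states have the same $\mathcal P$. Their links differ only at $o$ or at one loop. Their parameters $(\mu,b_C)$ differ by at most $\delta$ in one coordinate. For parameters and links between the two, the right side of Lemma 3.2 exceeds its value at the first state by $O(M)$. Every frame for such data therefore has a subtree satisfying (3.3) with $\Gamma+O(M)$.

Change the links one at a time, keeping the run fixed. Inserting, deleting or moving one edge in Kruskal's list changes the tree by at most one exchange. If the type of the subtree changes, we are done. Otherwise we have equal links and two parameter values of opposite types, and we bisect the interval between them.

By (d), each run is possible on a closed interval whose ends are rationals of polynomial bit length. After polynomially many bisections, our interval contains at most one such end. The runs at its two extremities are then both possible at a common parameter value, which we compute. Their subtrees still satisfy the required inequality at this value.

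Let $\theta,\theta'$ be the timings of the two runs at the common value. Any function between $\min\{\theta,\theta'\}$ and $\theta$ is again a timing. Indeed, an active cluster remains connected, and no edge with $\theta_e\le t$ or $\theta'_e\le t$ leaves it. The same is true with $\theta'$ in place of $\theta$.

We can thus pass from one list to the other, through $\min\{\theta,\theta'\}$, by changing one edge at a time. This gives polynomially many frames, and somewhere along them the type changes. □

**Theorem 4.3.** *Let the costs be symmetric and satisfy the triangle inequality, and fix $\varepsilon>0$. For any number of pairs, the LS heuristic finds in expected polynomial time a solution with reward at least $W_0$ and*
$$Z^{\mathrm{LS}}\le(1+2/\mathrm e+\varepsilon)L^*+(1+\varepsilon)\Pi^*\le(1+2/\mathrm e+\varepsilon)Z^*.$$

**Proof.** We find a feasible solution of cost $(1+O(\varepsilon))\Gamma$. Restoring the deleted penalties and rescaling $\varepsilon$ then gives the theorem. The first outcome of Lemma 4.2 is already such a solution.

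In the second outcome, choose $\alpha\in[0,1]$ with $(1-\alpha)w(V\cap T)+\alpha w(V\cap T')=W_0$. Averaging (3.3) with these weights cancels $\mu$. The average cost of the two solutions is thus at most $\Gamma+O(M)$.

The edges common to the two frames form a forest $H$ with at most two components. The nodes common to $T$ and $T'$ induce at most two subtrees of $H$, which we call the *core*. The other nodes of $T$, and those of $T'$, fall into disjoint subtrees of $H$, which we call *branches*. Each branch has at most one edge of $H$ to the core, and we count that edge as part of it. At most two branches have none.

Any connected part can be joined to $R$ by a doubled edge, at cost at most $2D$. Do this for the unattached branches, and for the part of the core that does not contain $o$.

Next split each branch longer than $M/\varepsilon$. Root it, and charge each loop to the edge above it. An edge of $G$ in a frame has cost at most $2D$, so each edge now carries length $O(M)$. Cutting from the leaves upward divides the branch into edge-disjoint subtrees of length $O(M/\varepsilon)$, all but one of length at least $M/\varepsilon$.

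Join each of these subtrees to $R$, and let it pay for its top node if that node is a loop. Credit each vertex to one subtree containing it. This multiplies the length of the branch by $1+O(\varepsilon)$.

We now have a collection of items, each of length $O(M/\varepsilon)$. Any subset can be added to the core, and their lengths, rewards and saved penalties are additive. Taking the items of $T$ to the extent $1-\alpha$, and those of $T'$ to the extent $\alpha$, gives reward $W_0$ at cost $(1+O(\varepsilon))\Gamma$.

Minimizing this cost subject to the one reward constraint is a linear program over a cube. It has an optimal solution with at most one fractional item. Including that item in full adds $O(M/\varepsilon)=O(\varepsilon^2L)$. □

## 5. Extensions

Theorem 4.3 covers several problems by a choice of the pairs, in each case with arbitrary penalties and a reward constraint.

Taking $t_j=s_{j+1}$ cyclically gives a single tour that must visit any number of stops in a prescribed order. Taking $s_j=t_j$ gives tours from any number of depots. Taking $q=1$ gives Balas's metric problem and its path version. If no starting vertex is prescribed, we try them all, and also the empty tour when $W_0=0$.

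Unit rewards and zero penalties give the shortest tour or path through $k$ vertices. Unit rewards with $W_0=|V|$ give the multi-path and ordered traveling salesman problems.

The degree of the polynomial in the running time grows rapidly with $1/\varepsilon$. We prove no matching lower bound, and we do not reach the bound $3/2$ known for one closed tour without the reward constraint.

## Appendix: A proof of Lemma 2.1

We use the following result.

**Lemma A** (Goemans and Williamson, 1995). *Given a graph with nonnegative edge costs, a root and vertex weights $p\ge0$, one can find in polynomial time a tree $T$ containing the root such that $2c(T)-p(V(T))\le2c(W)-p(V(W))$ for every closed walk $W$ through the root.* □

**Proof of Lemma 2.1.** A *pattern* is a set $I\subseteq\{0,\dots,|U|\}$ of positions, with a vertex prescribed at each end of each maximal interval of $I$. Its *edges* are the pairs $\{i,i+1\}\subseteq I$. A *filling* gives, for each maximal interval, a walk between its prescribed vertices. The *net cost* of a filling for $X\subseteq U$ is its length minus the weight of the vertices of $X$ that it visits. A *model* is a map $v:I\to U$ that respects the prescribed vertices. It defines a filling, whose length we denote by $c(v)$.

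We define algorithms $\mathcal A_h$ that take a pattern and a set $X$ and return a filling.

Algorithm $\mathcal A_0$ joins the ends of each interval directly. It then identifies all prescribed vertices into a root, applies Lemma A with $p$ restricted to $X$, and splices in the doubled tree. For every model $v$, its net cost is at most $3c(v)-p(X\cap v(I))$.

Algorithm $\mathcal A_{h+1}$ uses a constant $k$ and tries every center $z\in U$. A *stage* consists of:

- a radius $r$, which is $-1$, $\infty$ or a distance from $z$;
- a set $J\subseteq I$ that splits at most $k$ edges;
- a vertex for each position on those edges.

There is an arc from $(r,J)$ to $(r',J')$ if $r<r'$, $J\subseteq J'$, and the vertices of the two stages agree with each other and with the pattern. These vertices make $J'\setminus J$ a pattern. Apply $\mathcal A_h$ to it, with the set $\{u\in X:r<c_{zu}\le r'\}$. The cost of the arc is the resulting net cost plus the length of the edges split by $J'$ but not by $J$.

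The algorithm finds a cheapest path from $(-1,\emptyset)$ to $(\infty,I)$. Along such a path, each edge is split during consecutive stages and keeps its vertices. The partial fillings and the split edges therefore join into a filling of $I$. Its net cost is at most the cost of the path, because the subsets of $X$ are disjoint. Each level of recursion adds at most $2k$ intervals. So for fixed $h$ and $k$, starting from one interval, the running time is polynomial.

To *cut* a model, choose a center and some spheres about it, each crossed by at most $k$ edges of the model, and delete the crossing edges. Each shell between consecutive spheres leaves a smaller model. Suppose that cutting $v$ recursively to depth $h$ leaves edges of total length $\beta$. By induction on $h$, the net cost of $\mathcal A_h$ is at most
$$c(v)+2\beta-p(X\cap v(I)).\tag{A.1}$$

It remains to make $\beta$ small. Let $v$ consist of $K$-taut walks $Q_1,\dots,Q_a$, and put $k'=\lceil2aK\rceil$. For $j=1,\dots,a$ in turn, take as center one end of a diameter of $Q_j$. Cut each current model along every sphere that at most $k'$ of its edges cross.

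The radii that an edge crosses have measure at most its length. Hence the radii at which some current model has more than $k'$ crossings have measure at most $c(v)/k'$. Every other radius in $[0,\operatorname{diam}(Q_j))$ is crossed by an edge of $Q_j$ that is deleted now or was deleted earlier. The deleted edges thus have total length at least
$$\sum_{j=1}^a\Big(\operatorname{diam}(Q_j)-\frac{c(v)}{k'}\Big)\ge\frac{c(v)}{2K}.$$

The remaining models again consist of $K$-taut walks, and the number of walks in each is bounded in terms of $a$ and $K$. Repeat the procedure within each model. Starting from one walk $Q$, after $\lceil2K\ln(2/\varepsilon)\rceil$ rounds we have $\beta\le\varepsilon c(Q)/2$. The depth $h$ and the largest crossing bound $k$ used depend only on $K$ and $\varepsilon$.

Run $\mathcal A_h$ with $X=U$ on each pattern $\{0,\dots,n\}$, $n\le|U|$, with ends $s$ and $t$, and keep the best filling. Inequality (A.1) gives the lemma. □
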